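# The Diversity-Adjusted Step Size Avoids Strict Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is expected to leave saddle points because its noise pushes it away from them. The diversity-adjusted step size of Yazdkhasti, Jiang and Stich removes this mechanism. It is proportional to the squared gradient norm, so it switches the noise off at saddles just as it does at minima. We ask whether the method can end at a saddle. We prove that on an $L$-smooth function with nondegenerate noise, almost surely every limit point is second-order stationary, unless an iterate lands exactly on a stationary point. The saddles may be degenerate or non-isolated, and the step size is used without any reduction. The result does not follow from expected descent. When $L$ bounds the curvature only from above, a saddle with one negative eigenvalue below $-2L$ can attract the iterates, whereas a saddle with two negative eigenvalues never can. We also show that the expected escape time can be infinite.

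## 1. Introduction

In nonconvex optimization, a small gradient does not distinguish a minimum from a saddle point. For SGD with a prescribed schedule, classical results close this gap. The schedule does not depend on where the iterate is, so the noise keeps acting near a saddle and eventually moves the iterate away.

Noise-adaptive step sizes do depend on the iterate. Yazdkhasti, Jiang and Stich [9] maximize the decrease guaranteed by the descent lemma and obtain the step size $1/(LD_t)$, where $D_t$ is the gradient diversity. They call the method DSGD and bound its average squared gradient norm. At a stationary point with nonzero noise, the diversity is infinite and the step size is zero. This is what lets DSGD converge to a minimum without a schedule, but the same thing happens at a saddle.

We therefore ask: **can the diversity-adjusted step size trap SGD at a strict saddle?**

Near a saddle, this step size turns additive noise into multiplicative noise, which can stabilize an unstable point. The stabilizing effect and the negative curvature have the same order of magnitude at every distance from the saddle and for every batch size. The answer thus depends on the constant in the step size.

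We show that the constant $1/L$ is safe for $L$-smooth functions, in every dimension and for every positive definite noise covariance. We then show which saddles can become traps when the negative curvature is larger, and that escape can be very slow.

## 2. Related Works

Yin et al. [10] introduced gradient diversity to study batch sizes. Schaul et al. [8] derived a variance-adapted step size for quadratics, and [9] extended it to smooth functions. These works do not give second-order guarantees.

Pemantle [6] and Mertikopoulos et al. [5] proved saddle avoidance for SGD when the noise excites the unstable directions. Qiu et al. [7] recently removed the excitation assumption, using a random initial point. All three use prescribed step sizes. In contrast, the step size studied here is a function of the iterate that vanishes on the set to be avoided.

Barakat et al. [1] and Gadat and Gavra [2] treat methods from the Adam and AdaGrad families. These methods divide a prescribed schedule by a second-moment estimate, and that rescaling stays positive at a saddle.

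Ziyin et al. [11] is the closest work. They study constant-step SGD at saddles where the sampled gradients vanish. They show that the sign of a Lyapunov exponent decides whether such a saddle attracts, and they compute the exponent for rank-one dynamics. Our trapping example uses their one-dimensional mechanism. Our main task is to determine the sign in arbitrary dimension, where the Hessian and the noise covariance need not commute.

The use of homogeneous Lyapunov functions, and their construction by time averaging, follow Khasminskii [4]. Bounding Lyapunov exponents by subharmonicity goes back, in a different form, to Herman [3].

## 3. Proposed Analysis

This section derives the operator that governs DSGD near a stationary point.

**Problem Setting.** We minimize $f:\mathbb R^d\to\mathbb R$ using unbiased stochastic gradients $\nabla f(x,\xi)$ with covariance $\Sigma(x)$. Write $v_t=\nabla f(x_t)$. With independent samples $\xi_t$, the ideal DSGD iteration of [9] is

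$$x_{t+1}=x_t-\gamma_t\nabla f(x_t,\xi_t),\qquad \gamma_t=\frac1{LD_t}=\frac1L\cdot\frac{\|v_t\|^2}{\|v_t\|^2+\operatorname{tr}\Sigma(x_t)}. \tag{1}$$

At a stationary point $x^\star$, let $H=\nabla^2f(x^\star)$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$. The point is a *strict saddle* if $\lambda_1<0$. A run *stalls* if $v_t=0$ for some finite $t$.

**Operator Derivation.** We track the gradient rather than the iterate, which is what allows degenerate saddles. Put $\bar\Sigma=\Sigma(x^\star)/\operatorname{tr}\Sigma(x^\star)$. Near $x^\star$, the increment of $v_t$ has mean approximately $-\gamma_tHv_t$ and covariance approximately $\gamma_t\|v_t\|^2H\bar\Sigma H/L$. This suggests the operator

$$\mathcal GV(v)=-\langle Hv,\nabla V(v)\rangle+\|v\|^2\operatorname{tr}\big(S\nabla^2V(v)\big),\qquad S=\frac{H\bar\Sigma H}{2L}. \tag{2}$$

Lemma 4 makes this approximation precise.

**Discussion.** The noise level cancels in $S$, so a larger batch does not weaken the second term. In one dimension, with $H=-\varepsilon$, we get $\mathcal G\log|v|=\varepsilon-\varepsilon^2/(2L)$. Curvature increases the gradient, and noise decreases it.

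In higher dimensions, the stable directions also feed noise into the unstable ones. Our main observation is that $\mathcal G$ is generated by a linear random flow, and that the transposed flow has the generator

$$\widetilde{\mathcal G}V(\zeta)=-\langle H\zeta,\nabla V(\zeta)\rangle+\langle\zeta,S\zeta\rangle\,\Delta V(\zeta). \tag{3}$$

The noise in (3) is isotropic whatever $\Sigma$ is. Since the logarithm is subharmonic in the plane, such noise cannot stabilize two unstable directions. For one unstable direction, we construct explicit Lyapunov functions for (2) or (3), depending on the parameters.

## 4. Saddle Avoidance

The assumptions are stated in Appendix A. They require a $C^3$ function that is bounded below and satisfies $\nabla^2f\preceq LI$, and nondegenerate noise with three moments.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f$ be $L$-smooth. For every $x_0$, almost surely either the run (1) stalls or every limit point $\bar x$ of the iterates satisfies*

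$$\nabla f(\bar x)=0,\qquad \nabla^2f(\bar x)\succeq0. \tag{4}$$

*If the stochastic gradients have densities and $\nabla f(x_0)\neq0$, then almost surely every limit point satisfies (4).*

The derivation of the step size in [9] uses only the upper bound $\nabla^2f\preceq LI$. Under this bound alone, every step still decreases $f$ in expectation. The next theorem shows that avoidance can nevertheless fail.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Under Assumption 2, almost surely a run that does not stall has no limit point with $\lambda_2<0$, however negative the eigenvalues are.*

*(b) Let $x^\star$ be a stationary point with $\lambda_1<-2L$ and all other eigenvalues positive. There is a matrix $\Sigma\succ0$ such that, with additive $\mathcal N(0,\Sigma)$ gradient noise, $\mathbb P(x_t\to x^\star)\to1$ as $x_0\to x^\star$.*

Making the only descent direction of a saddle steeper can therefore turn it into a trap. Adding a second descent direction, however flat, removes the trap.

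## 5. Escape Time

Theorem 1 cannot be strengthened to a bound on the expected escape time.

**Theorem 3.** *Let $f(x)=\cos x$ and $L=1$, with additive $\mathcal N(0,1)$ gradient noise. Let $0<|x_0|<1$, and let $\tau_1$ be the first time that $|x_t|\ge1$. Then $\tau_1<\infty$ almost surely. However, for every $p>1$ there is $c>0$ such that*

$$\mathbb P(\tau_1>T)\ge c\,T^{-p/2}\quad\text{for all }T\ge1.$$

*In particular, $\mathbb E\tau_1=\infty$.*

## 6. Conclusion

The diversity-adjusted step size vanishes at saddles, yet it avoids all strict saddles of $L$-smooth functions. Its escape time can have infinite mean. Our results concern the ideal step size (1), not the approximations proposed in [9]. Outside the $L$-smooth class, we have not settled saddles whose only negative eigenvalue lies in $[-2L,-L)$.

## Appendix A. Assumptions and Proofs

**Assumption 1.** *The function $f$ is $C^3$ and bounded below, and $\nabla^2f\preceq LI$. It is called $L$-smooth if also $\nabla^2f\succeq-LI$.*

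**Assumption 2.** *The covariance $\Sigma(x)$ is continuous and positive definite, with $\operatorname{tr}\Sigma(x)\le\sigma^2$. The moment $\mathbb E\|\nabla f(x,\xi)\|^3$ is locally bounded.*

Dividing $f$ and its stochastic gradients by $L$ leaves the iterates unchanged, so we take $L=1$. We work in an eigenbasis $e_1,\dots,e_d$ of $H$. The letters $c,C$ denote positive constants that may change between lines.

As in [9], the descent lemma gives

$$\mathbb E_t f(x_{t+1})\le f(x_t)-\frac{\|v_t\|^4}{2(\|v_t\|^2+\sigma^2)}.$$

The subtracted terms have a finite expected sum, so

$$v_t\to0\quad\text{almost surely}. \tag{5}$$

Fix a stationary point $x^\star$. Consider a step $x\mapsto x+\delta$ that changes the gradient from $v\ne0$ to $v'$. Call it *regular* if $\|\delta\|\le c_0\|v\|$. The constant $c_0$ is chosen so that regular steps near $x^\star$ satisfy $\|v'-v\|\le\|v\|/2$.

**Lemma 4.** *Near $x^\star$, a step is irregular with probability at most $C\gamma\|v\|$. If $V$ is smooth on $\mathbb R^d\setminus\{0\}$ and positively homogeneous of degree $p$, then as $x\to x^\star$,*

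$$\mathbb E[V(v');\text{regular}]=V(v)+\gamma\big(\mathcal GV(v)+o(\|v\|^p)\big).$$

**Proof.** We have $\gamma\asymp\|v\|^2$, $\mathbb E\delta=-\gamma v$, $\mathbb E\|\delta\|^2=\gamma\|v\|^2$ and $\mathbb E\|\delta\|^3\le C\gamma\|v\|^4$. Markov's inequality gives

$$\mathbb E[\|\delta\|^j;\text{irregular}]\le C\gamma\|v\|^{j+1},\qquad j=0,1,2.$$

On regular steps, $v'-v=\nabla^2f(x)\delta+O(\|\delta\|^2)$. Therefore

$$\mathbb E[v'-v;\text{regular}]=-\gamma Hv+o(\gamma\|v\|),$$

$$\mathbb E[(v'-v)(v'-v)^\top;\text{regular}]=2\gamma\|v\|^2S+o(\gamma\|v\|^2).$$

Expand $V$ to second order. The remainder is at most $C\|v\|^{p-3}\|\delta\|^3$, whose expectation is $O(\gamma\|v\|^{p+1})$. ∎

Call a smooth function $\Phi$ on $\mathbb R^d\setminus\{0\}$ *logarithmic* if $\Phi(av)=\Phi(v)+\log a$ for all $a>0$. Then $e^\Phi\asymp\|v\|$, and

$$\mathcal Ge^{p\Phi}=p\,e^{p\Phi}\big(\mathcal G\Phi+p\|v\|^2\langle\nabla\Phi,S\nabla\Phi\rangle\big). \tag{6}$$

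Both terms in parentheses are continuous and homogeneous of degree zero. By compactness of the sphere, they are bounded and any strict sign of $\mathcal G\Phi$ is uniform.

**Lemma 5.** *Let $\Phi$ be logarithmic.*

*(a) If $\mathcal G\Phi>0$, then $x^\star$ has a neighborhood that, almost surely, a run that does not stall visits only finitely often.*

*(b) If $\mathcal G\Phi<0$ and $H$ is invertible, then $\mathbb P(x_t\to x^\star)\to1$ as $x_0\to x^\star$.*

**Proof.** Fix a small $r>0$, and let $\eta\in(0,1)$. Start in

$$\mathcal U=\{x:\|x-x^\star\|<r/2,\ \|\nabla f(x)\|<\eta\}$$

with $v_0\ne0$. Let $\tau$ be the first time that $\|x_t-x^\star\|\ge r$, or $\|v_t\|\ge\eta$, or an irregular step has just occurred. We stop each process $V(v_t)$ at $\tau$, and set it to zero after an irregular step. Put $\Gamma=\mathbb E\sum_{t<\tau}\gamma_t\|v_t\|$.

(a) By Lemma 4 and (6), $e^{-p\Phi(v_t)}$ is a nonnegative supermartingale for small $p>0$. It is almost surely bounded, so (5) forces $\tau<\infty$.

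The process $e^{\Phi(v_t)}$ is at most $C\eta$ and has drift at least $c\gamma_t\|v_t\|$ before $\tau$. Hence $\Gamma\le C\eta$, with $C$ independent of $\eta$. An irregular step occurs by time $\tau$ with probability at most $C\Gamma$. The displacement $x_\tau-x_0$ is a drift of expected norm at most $\Gamma$, plus a martingale of second moment at most $\eta\Gamma$. For small $\eta$, it follows that $\mathbb P(\|v_\tau\|\ge\eta)\ge1/2$.

This bound applies at every visit to $\mathcal U$ with nonzero gradient. By Lévy's zero–one law, infinitely many such visits imply $\|v_t\|\ge\eta$ infinitely often, contradicting (5).

(b) For small $p\in(0,1)$, the process $e^{p\Phi(v_t)}$ has drift at most $-c\gamma_t\|v_t\|$. Thus $\Gamma\le C\|v_0\|^p$. Since $H$ is invertible, $\|v_\tau\|$ is bounded below at a regular exit. Optional stopping gives $\mathbb P(\tau<\infty)\le C\Gamma+C\|v_0\|^p$, which tends to zero as $x_0\to x^\star$. On $\{\tau=\infty\}$, (5) gives $x_t\to x^\star$. ∎

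To construct $\Phi$, let $B_\theta$ be a $d\times d$ matrix of independent Brownian motions, and solve the Itô equations

$$dM=-HM\,d\theta+\sqrt2\,S^{1/2}\,dB\,M,\qquad d\widetilde M=-H\widetilde M\,d\theta+\sqrt2\,dB^\top S^{1/2}\widetilde M,$$

with $M_0=\widetilde M_0=I$. Then $M_\theta v$ has generator $\mathcal G$, and $\widetilde M_\theta\zeta$ has generator $\widetilde{\mathcal G}$. Both flows and their inverses solve linear equations, so all their moments are bounded on bounded time intervals.

For fixed $\theta$, the matrix $M_\theta^\top$ has the law of $\widetilde M_\theta$. Indeed, the Euler approximation of $M_\theta$ is a product of i.i.d. matrices. Its transpose is the Euler approximation of $\widetilde M_\theta$ with the factors in reverse order.

Let $\Theta$ be independent and uniform on $[T,T+1]$, and define

$$\Phi_T(v)=\frac1{\mathbb E\Theta}\,\mathbb E\int_0^\Theta\log\|M_\theta v\|\,d\theta.$$

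The moment bounds allow differentiation under the expectation, so $\Phi_T$ is logarithmic. Differentiating $\mathbb E\Phi_T(M_hv)$ at $h=0$ and using the Markov property gives

$$\mathcal G\Phi_T(v)=\frac{\mathbb E\log\|M_\Theta v\|}{\mathbb E\Theta},\qquad\|v\|=1. \tag{7}$$

Let $\Pi$ be the orthogonal projection onto the range of $H$, and put $\zeta_\theta=\widetilde M_\theta e_1$.

**Lemma 6.** *If $\bar\Sigma\succ0$ and $\mathbb E\log\|\Pi\zeta_T\|\to\infty$, then $\mathcal G\Phi_T>0$ for large $T$.*

**Proof.** Fix $v$ and $\zeta$ with $\|v\|=\|\Pi\zeta\|=1$, and let $X_\theta=\langle\zeta,M_\theta v\rangle$. Its drift is at most $C\|M_\theta v\|$ in absolute value. Since $S$ is positive definite on the range of $H$, its quadratic variation rate is comparable to $\|M_\theta v\|^2$. The constants do not depend on $v$ or $\zeta$.

Take a smooth convex $\chi$ with $|\chi'|\le2a$ everywhere and $\chi''\ge1$ on $[-a,a]$. Itô's formula for $\chi(X_\theta)$, together with $\mathbb E|X_1-X_0|\le C$, gives

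$$\mathbb E\int_0^1\mathbf 1_{\{|X_\theta|\le a\}}\|M_\theta v\|^2\,d\theta\le Ca.$$

Since $\mathbb E\|M_\theta v\|^{-2}\le C$, Cauchy–Schwarz yields $\int_0^1\mathbb P(|X_\theta|\le a)\,d\theta\le C\sqrt a$. Hence $\int_0^1\mathbb E\log|X_\theta|\,d\theta\ge-C$.

Now write $M_{T+\theta}=M'M_\theta$, where $M'$ is independent of $M_\theta$ and has the law of $M_T$. We have $\|M_{T+\theta}v\|\ge|\langle M'^\top e_1,M_\theta v\rangle|$, and $M'^\top e_1$ has the law of $\zeta_T$. Thus

$$\mathbb E\log\|M_\Theta v\|\ge\mathbb E\log\|\Pi\zeta_T\|-C,$$

and (7) concludes the proof. ∎

**Lemma 7.** *If $\bar\Sigma\succ0$, $\lambda_1\in[-1,0)$, and all other eigenvalues lie in $[0,1]$, then some logarithmic $\Phi$ satisfies $\mathcal G\Phi>0$.*

The proof is in Appendix C.

**Proof of Theorem 2.** (a) Let $q$ be the sum of the squares of the first two coordinates of $\zeta$. For $a>0$, the function $\frac12\log(q+a)$ is subharmonic. Therefore

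$$\widetilde{\mathcal G}\,\tfrac12\log(q+a)\ge|\lambda_2|\,\frac q{q+a},\qquad\text{so}\qquad \mathbb E\tfrac12\log(q_T+a)\ge|\lambda_2|\int_0^T\mathbb E\frac{q_\theta}{q_\theta+a}\,d\theta.$$

Let $a\downarrow0$. The right side is nonnegative, so $q_T>0$ almost surely for each $T$. The same inequality then gives $\mathbb E\frac12\log q_T\ge|\lambda_2|T$.

Since $q\le\|\Pi\zeta\|^2$, Lemmas 6 and 5(a) apply at every stationary point with $\lambda_2<0$. Countably many of the resulting neighborhoods cover all such points. By (5), every limit point is stationary, which proves the claim.

(b) Put $\varepsilon=-\lambda_1>2$. First consider the operator (2) with $\bar\Sigma=e_1e_1^\top$. Choose $p\in(0,1)$ with $\alpha=(1-p)\varepsilon^2/2-\varepsilon>0$. Writing $v=(z,y)$ with $z\in\mathbb R$, we find

$$\mathcal G\|v\|^p\le p\|v\|^p\Big(-\alpha+\varepsilon^2\frac{\|y\|^2}{\|v\|^2}\Big)\le-p\alpha\|v\|^p+p\varepsilon^2\|y\|^p.$$

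Under the flow, $y$ receives no noise and decays exponentially. Hence $\mathbb E\|M_\theta v\|^p\to0$ uniformly over unit vectors. Jensen's inequality and (7) give $\mathcal G\Phi_T<0$ for large $T$.

Keep this function fixed. By compactness of the sphere, the strict inequality persists for a nearby positive definite $\bar\Sigma$. Lemma 5(b) completes the proof. ∎

**Proof of Theorem 1.** Theorem 2(a) covers saddles with $\lambda_2<0$. Lemmas 7 and 5(a), with a countable cover, handle all other strict saddles. Together with (5), this proves the first statement.

Near a strict saddle, all stationary points lie in the hypersurface $\{\langle e_1,\nabla f\rangle=0\}$. The strict saddles therefore form a Lebesgue null set. If the noise has a density, a step from a nonstationary point almost surely misses this set. So a run that stalls does so at a point satisfying (4). ∎

**Proof of Theorem 3.** If $\tau_1=\infty$, then $x_t\to0$ by (5). Theorem 1 shows that this has probability zero.

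At $x^\star=0$ we have $\mathcal G|v|^{-p}=\frac12p(p-1)|v|^{-p}>0$. Fix a small $\eta$. The first step lands in $\{\eta/4<|x|<\eta/2\}$ with positive probability. For $r<\eta/4$, continue from there until $|x_t|\le r$, or $|x_t|\ge\eta$, or an irregular step occurs. This time is finite by (5).

By Lemma 4, the stopped process $|v_t|^{-p}$, set to zero after an irregular step, is a bounded submartingale. Hence

$$\sin(\eta/2)^{-p}\le\sin(\eta)^{-p}+Cr^{-p}\,\mathbb P(\text{stop in }[-r,r]).$$

So the run reaches $[-r,r]$ before $\tau_1$ with probability at least $cr^p$.

While $|x_t|\le2r$, we have

$$\mathbb E_tx_{t+1}^2-x_t^2=\gamma_t(2x_t\sin x_t+\sin^2x_t)\le48r^4.$$

Take $r^2=1/(48T)$. By Markov's inequality for the stopped process, the run stays in $[-2r,2r]$ for $T$ further steps with probability at least $1/2$. This proves the bound for large $T$, and reducing $c$ covers all $T\ge1$. Taking $p=2$ gives $\mathbb E\tau_1=\infty$. ∎

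## Appendix B. Comparison to Related Works

One could try to apply existing theorems by absorbing $\gamma(x)$ into the stochastic gradient. The mean field would be $\gamma(x)\nabla f(x)=O(\|x-x^\star\|^3)$. Its Jacobian at $x^\star$ is zero, so the linear instability required in [6, 7] fails.

Similarly, every sampled update map of DSGD has Jacobian $I$ at $x^\star$. The Lyapunov exponent of the linearized iteration is zero, which is the case excluded by the criterion of [11]. The relevant exponent appears only on the clock $\sum_t\gamma_t$, through the operator (2).

Unlike [7], we need nondegenerate noise. On the other hand, our conclusion concerns all limit points and does not require the iterates to converge.

## Appendix C. Saddles with One Negative Eigenvalue

This appendix proves Lemma 7. Write $H=\operatorname{diag}(-\varepsilon,H_+)$, split vectors as $(z,y)$, and set

$$R=H_++\varepsilon I,\qquad\mu=1+\varepsilon,\qquad\beta=\bar\Sigma_{11},\qquad k=\frac{1-\beta}{2\mu}<\frac12,\qquad\Lambda=\frac{\varepsilon}{S_{11}}=\frac2{\varepsilon\beta}.$$

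We distinguish three cases:

- **Case I:** $k\ge1/4$.
- **Case II:** $k<1/4$ and $k+1/\Lambda\le1/3$.
- **Case III:** $k<1/4$ and $k+1/\Lambda>1/3$.

In each case we choose linear coordinates $(w,\rho)$, with $w$ scalar, and use

$$\Phi=\tfrac12\log Q+\tfrac K2s,\qquad Q=w^2+\|\rho\|^2,\qquad s=w^2/Q.$$

We take $K=5$, $4$ and $5/2$ in Cases I, II and III, respectively. Put

$$U=Ks-1,\qquad b_0=\tfrac14\big[1-2s+K(1-s)(1-4s)\big],\qquad J_0=U+b_0,\qquad\psi=\max\{U,\,1-3Ks,\,0\}.$$

Differentiation gives

$$Q\,\partial_w^2\Phi=4b_0,\qquad Q\nabla_\rho\Phi=-U\rho,\qquad Q\nabla_\rho^2\Phi=-UI+(4Ks-2)\rho\rho^\top/Q.$$

If $N\succeq0$, then $0\le\rho^\top N\rho/Q\le\operatorname{tr}N$. Consequently,

$$Q\big[\tfrac14\partial_w^2\Phi+\operatorname{tr}(N\nabla_\rho^2\Phi)\big]\ge b_0-\psi\operatorname{tr}N. \tag{8}$$

### C.1. Cases I and II: the transposed flow

The process $\Pi\zeta_\theta$ solves a linear equation on the range of $H$, with generator (3). We restrict to this space, where $S\succ0$. It suffices to prove $\widetilde{\mathcal G}\Phi>0$. Itô's formula then gives $\mathbb E\log\|\Pi\zeta_T\|\ge cT-C$, and Lemma 6 applies.

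Let $P\succ0$ solve $RP+PR=2S_{yy}$. Then

$$\operatorname{tr}P=\sum_{i>1}\frac{\lambda_i^2\bar\Sigma_{ii}}{2(\lambda_i+\varepsilon)}\le k.$$

Take $w=z/2$ and $\rho=P^{1/2}y$. Define

$$Y=S^{1/2}(0,y)/\sqrt Q,\qquad X=S^{1/2}(z,0)/\sqrt Q,$$

so that $\|X\|^2=4sS_{11}$. Using $\langle\zeta,\nabla\Phi\rangle=1$ and (8) with $N=P$, we obtain

$$\widetilde{\mathcal G}\Phi\ge\varepsilon+U\|Y\|^2+(b_0-k\psi)\|Y+X\|^2.$$

Set $J=J_0-k\psi$ and $W=4sU$. If $J>0$, the minimum of the right side over $Y$ is $S_{11}(\Lambda+W-WU/J)$. It therefore suffices to prove

$$J>0\quad\text{and}\quad(\Lambda+W)J>WU. \tag{9}$$

In Case I, put $\eta=1/2-k\in(0,1/4]$. Then

$$\varepsilon\beta=\varepsilon(1-2k)-2k\varepsilon^2\le\frac{(1-2k)^2}{8k}\le2\eta^2,$$

so $\Lambda\ge\eta^{-2}$. Thus $\Lambda\ge3$ in both cases.

**The range $U\le0$.** Put $p=Ks\in[0,1]$. Then $\Lambda+W\ge11/4$ and $WU\le p(1-p)^2\le\min\{p,4/27\}$. Moreover,

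$$J_0=\tfrac12-\tfrac7{20}p+\tfrac15p^2\quad\text{(Case I)},\qquad J_0=\tfrac14-\tfrac38p+\tfrac14p^2\quad\text{(Case II)}.$$

For $p\ge1/3$, we have $J=J_0>1/10$. For $p<1/3$, the respective bounds $k<1/2$ and $k<1/4$ give $J=J_0-k(1-3p)>3p/8$. Each estimate implies (9).

**The range $U>0$, Case I.** Here $W=\frac45U(U+1)$, and

$$\frac JU=0.2U+\frac{0.35}U-0.45+\eta,\qquad\frac W{\Lambda+W}\le\frac12\sqrt{\frac W\Lambda}\le\frac\eta2\Big(U+\frac12\Big).$$

The difference between $J/U$ and the last bound is affine in $\eta$. At $\eta=0$ it is at least $2\sqrt{0.07}-0.45>0$. At $\eta=1/4$ it is at least $2\sqrt{0.02625}-0.2625>0$. This proves (9).

**The range $U>0$, Case II.** Here $U\le3$, $W=U(U+1)$, and

$$\frac JU\ge A+\frac1\Lambda,\qquad A=\frac U4-\frac5{24}+\frac1{8U}>0.$$

Cauchy–Schwarz gives $(\Lambda+W)J/U\ge(1+\sqrt{AW})^2$. We must therefore show $\sqrt{AW}>\sqrt W-1$.

This is immediate for $U\le1/2$, where $W<1$. For $U\in[1/2,3]$, the AM–GM bound $\sqrt W\le\frac12\big(\frac54U+\frac45(U+1)\big)$ gives $\sqrt W-1\le(41U-24)/40$. Finally,

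$$19200\Big[AW-\Big(\frac{41U-24}{40}\Big)^2\Big]=(8U-15)^2(75U-20)+(-92U^2+341U-12)>0.$$

The first term is nonnegative. The second is concave and positive at both endpoints.

### C.2. Case III: the original flow

**Parameter bounds.** We have

$$k+1/\Lambda=\varepsilon/2+k(1-\varepsilon-\varepsilon^2)>1/3.$$

If $\varepsilon+\varepsilon^2\le1$, this expression is at most $(1+\varepsilon-\varepsilon^2)/4\le5/16$, a contradiction. So the coefficient of $k$ is negative, and $\varepsilon>2/3$. If $k\ge1/6$, the expression is at most $(1+2\varepsilon-\varepsilon^2)/6\le1/3$, again a contradiction. Hence $\beta=1-2k\mu>1/3$, and

$$\frac\varepsilon\mu>\frac25,\qquad k<\frac16,\qquad S_{11}+\mu k=\frac{1-\beta(1-\varepsilon^2)}2\le\frac\mu4. \tag{10}$$

The last inequality follows from $2\beta\mu\ge1$.

**Coordinates.** We remove the correlation between the noise in $z$ and the noise in $y$. Set

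$$m=\frac{S_{y1}}{S_{11}},\qquad w=\frac z{2\sqrt{S_{11}}},\qquad\rho=R^{-1/2}(y-mz).$$

Then $\operatorname{tr}(S\nabla^2)=\frac14\partial_w^2+\operatorname{tr}(N\nabla_\rho^2)$, where

$$N=R^{-1/2}(S_{yy}-S_{11}mm^\top)R^{-1/2}\succeq0.$$

Define $\kappa\in[0,k]$ by $k-\kappa=\sum_{i>1}\bar\Sigma_{1i}^2/(2\mu\beta)$. Since $\lambda_i\in[0,1]$ for $i>1$, we have $\operatorname{tr}N\le\kappa$ and $S_{11}\|m\|^2\le\mu(k-\kappa)$.

Put

$$Y=\frac{y-mz}{\sqrt{\mu Q}},\qquad X=\frac{mz}{\sqrt{\mu Q}},\qquad Z=\frac{z^2}{\mu Q},\qquad b=b_0-\kappa\psi.$$

The bounds above give

$$\|Y\|^2\le1-s,\qquad\|X\|^2\le4s(k-\kappa),\qquad Z\le s(1-4k). \tag{11}$$

By $\langle v,\nabla\Phi\rangle=1$ and (8), we have $\mathcal G\Phi\ge\varepsilon-\mu E$, where

$$\begin{aligned}E&=-U\langle Y,Y+X\rangle-b\,\big(Z+\|Y+X\|^2\big)\\&=-b\,(Z+\|X\|^2)-(U+b)\|Y\|^2-(U+2b)\langle Y,X\rangle.\end{aligned}$$

By (10), it remains to prove $E\le2/5$. For $K=5/2$,

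$$4b_0=3.5-14.5s+10s^2,\qquad J_0=2.5s^2-1.125s-0.125,\qquad U+2b_0=(1-5s)(0.75-s).$$

Let

$$F_1=-sb_0,\qquad F_2=-(1-s)J_0=0.125+s-3.625s^2+2.5s^3.$$

Note that $F_1+F_2=(1+s)/8$.

**The range $s\le2/15$.** Here $\psi=1-7.5s$, $b\ge0$, $J_0<0$, and $0\le U+2b\le0.75(1-5s)$. Therefore

$$E\le\Big(\frac18+s+\frac{1-7.5s}6\Big)+1.5(1-5s)\sqrt{\frac s6}\le\frac7{24}+\frac1{\sqrt{90}}<0.398.$$

**The range $2/15\le s\le3/5$.** Here $\psi=U^+$ and $|U+2b_0|\le0.379$. By (11), $|\langle Y,X\rangle|\le1/\sqrt6$ and $Z+\|Y+X\|^2\le1.82$. Thus

$$E\le(1-4\kappa)F_1^++F_2^++0.155+1.82\,\kappa U^+.$$

On $[2/5,3/5]$, the concave function $-4b_0$ lies above its chord $0.7+1.8U$. So

$$4F_1\ge0.4(1+U)(0.7+1.8U)=0.28+U+0.72U^2\ge1.82U.$$

The terms containing $\kappa$ therefore have a nonpositive sum. Throughout the range,

- $F_1\le0.24$, because $-b_0\le0.4$;
- $F_2\le0.125+s-2.125s^2\le0.243$;
- $F_1+F_2\le0.2$.

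Hence $F_1^++F_2^+\le0.243$, and $E\le0.398$.

**The range $s\ge3/5$.** Here $\psi=U\in[1/2,3/2]$, and

$$a:=J_0/U=0.4U+0.35-0.175/U\in[1/5,5/6].$$

Write

$$E=-bZ-U(a-\kappa)\|Y+X\|^2+U\langle X,Y+X\rangle.$$

Maximizing over $Y+X$ and using (11) gives

$$E\le sU\Big[(1-4k)(1-a+\kappa)+\frac{k-\kappa}{a-\kappa}\Big].$$

The derivative of the bracket in $\kappa$ is at most $1-4k-(a-k)/a^2$. This is nonpositive because $a(1-a)\ge k(1-4a^2)$. For $a\ge1/2$ that inequality is immediate, and for $a\le1/2$ its left side is at least $0.16$ and its right side is at most $0.14$.

We may thus set $\kappa=0$. The bracket is then nondecreasing in $k$, since $1/a\ge4(1-a)$. At $k=1/6$ we get

$$E\le\frac{F_1}3+\frac{sU^2}{6J_0}.$$

The identity

$$(1.05+0.75s)J_0-sU^2=\tfrac7{32}(1-s)(s-0.6)(20s+1)\ge0$$

now yields $12E\le2.1+(-2s+14.5s^2-10s^3)$. The cubic is concave on $[0.6,1]$, and its tangent at $s=8/9$ bounds it there by $2.67$. So $E\le4.77/12<0.4$.

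In all three ranges, $\mathcal G\Phi\ge\varepsilon-2\mu/5>0$. This completes the proof of Lemma 7. ∎
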